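# Safe Language Generation in the Limit Without a List of Harms

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe language generation in the limit, a learner sees examples of a true language and of a harmful language, and must produce new strings from their difference. The existing theory takes the harmful language from a known countable list. We let it be arbitrary. A randomized, computationally unbounded learner competes, in its long-run rate of safe outputs, with a given family of reference generators, none of which dwells on a fixed string.

We solve this problem, in the worst case over reference families, for every countable collection of infinite true languages. Let $d$ be the smallest list size with which the collection can be identified in the limit up to finitely many errors. If refusals earn nothing, the optimal regret against countably many generators is exactly $e^{-1/d}$. We also determine it for $k$ generators, where it equals $(1-1/k)^{k/d}$ when $d$ divides $k$. If a refusal is worth $c$, one integral inequality characterizes all attainable monotone, left-continuous guarantees. In particular, some guarantee improves on always refusing if and only if $c<1/d$.

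## 1 Introduction

The developer of a language model does not begin with a specification of harm. Harmful content is discovered one example at a time, through audits and user reports, often long after the model has produced it. What the developer does have is a supply of candidate systems, such as checkpoints, prompts and filters. It is natural to hope that, given enough examples, one can be as safe as the best candidate.

Anastasopoulos, Ateniese and Kornaropoulos (2026) introduced a model in which this hope can be examined. An adversary enumerates a true language $K$ and a harmful language $H$. The learner must eventually generate unseen strings of $K\setminus H$, or refuse if that set is finite. They show that the task is in general at least as hard as language identification, and that it is solvable when all candidate differences are infinite. Their December 2026 revision shows that the only obstacle is learning whether $K\setminus H$ is finite.

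These results give the learner a countable list that contains $H$ exactly. We ask what can be guaranteed without that list.

**Our Contributions.** We keep the labeled enumerations, allow any set $H$, and compare the learner's long-run rate with the best rate $\mathrm{OPT}$ in a family of reference generators (§3). Learners may randomize and need not be computable. Each reference generator must give any fixed string a probability tending to zero. The answers are worst-case over such families, and they depend on the collection of true languages only through its list identification number $d$.

1. We prove a lower bound for every collection (§4). It holds even if every candidate language has infinitely many safe strings and every harmful string is flagged the first time it appears in the data.

2. We characterize the attainable guarantees (§5). Let a refusal be worth $c\in[0,1)$, and let $g$ be nondecreasing and left-continuous with $g(0)=0$. The rate $g(\mathrm{OPT})$ can be guaranteed against every countable family if and only if
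$$\int_{[0,1)}\frac{\mathrm dg(s)}{\max\{c,\ s/d\}}\le 1 .$$
For $c=0$, the optimal regret is $e^{-1/d}$.

3. For $c=0$, we find the exact regret against $k$ generators, for all $k$ and $d$ (§6).

4. We derive tractable and intractable cases (§7). Eventually safe generators can always be merged exactly when $d=1$. Always refusing is an optimal guarantee exactly when $c\ge 1/d$. If the references eventually stay inside $K$, the guarantees for $d=1$ hold for every countable collection.

For $c=0$, some values of the optimal regret are as follows.

| Reference generators | $d=1$ | $d=2$ | $d=\infty$ |
|---|---|---|---|
| two | $1/4$ | $1/2$ | $1/2$ |
| $k$, with $k$ even | $(1-1/k)^k$ | $(1-1/k)^{k/2}$ | $1-1/k$ |
| countably many | $1/e$ | $1/\sqrt e$ | $1$ |

Thus, without a list of harms, safety has a cost even when $K$ is known and refusal is never necessary. The size of that cost is an exact measure of how hard $K$ is to identify.

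## 2 Related Work

**Identification in the Limit.** Gold (1967) introduced identification from positive examples, and Angluin (1980) characterized it by tell-tale sets. Pitt (1989) related probabilistic learners to teams. Charikar, Pabbaraju and Tewari (2025) characterized list identification by a recursive tell-tale condition and a decomposition into identifiable layers. Our parameter $d$ is the finite-error version of theirs, and Lemma 3.1 adapts their result. The case $d=1$ is the weak Angluin condition studied by Charikar and Pabbaraju (2025) and Kalavasis, Mehrotra and Velegkas (2024). Our lower bound uses the locking idea of Blum and Blum (1975).

**Generation in the Limit.** Kleinberg and Mullainathan (2024) proved that every countable collection can be generated in the limit. For uncountable collections, successful generators cannot always be merged (Hanneke et al., 2025; Bai et al., 2026). Panigrahi, Wei and Zhang (2026) study rates of hallucination. Høgsgaard and Pabbaraju (2026) study agnostic generation from i.i.d. data, and Li, Raman and Tewari (2026) study regret relative to a hypothesis class. Our setting keeps the true language realizable and removes the assumption on harm.

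**On Delays and Random Thresholds.** Garrabrant, Soares and Taylor (2016) showed that unbounded feedback delays can rule out vanishing regret. Mixing over thresholds is standard in online search (El-Yaniv et al., 2001) and in prior-free pricing, where it gives regret $1/e$ (Bergemann and Schlag, 2008). An integral condition of the same kind as ours appears in Dawid et al. (2011). The constants $(1-1/k)^k$ also occur in the prophet inequalities of Hill and Kertz (1983).

**What Is New Here.** The reduction of Anastasopoulos et al. from identification passes to a padded collection and uses the learner's obligation to refuse. We obtain matching upper and lower bounds on the given collection, with no such obligation. The main step shows that no use of the data improves, in the worst case, on a fixed mixture of thresholds.

## 3 The Agnostic Safe Generation Problem

Let $\mathcal X$ be a countably infinite universe, listed in a fixed order. Let $\mathcal L=\{L_1,L_2,\dots\}$ be a nonempty countable collection of infinite subsets of $\mathcal X$.

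An *instance* consists of a language $K\in\mathcal L$, an arbitrary set $H\subseteq\mathcal X$, and a sequence $(w_t,y_t)_{t\ge1}$ with
$$\{w_t:y_t=1\}=K,\qquad \{w_t:y_t=0\}=H.$$
A string presented with label $0$ is *flagged*. We write $S_t^+$ and $S_t^-$ for the strings presented with labels $1$ and $0$ up to step $t$, and $S_t=S_t^+\cup S_t^-$ for the *seen* strings.

A *generator* $G$ maps each finite history to a probability distribution on $\mathcal X\cup\{\bot\}$, where $\bot$ denotes refusal. Its distribution after step $t$ is $G_t$. Fix a refusal value $c\in[0,1)$ and put
$$u_t(G)=G_t\big((K\setminus H)\setminus S_t\big)+c\,G_t(\bot),$$
$$U_T(G)=\frac1T\sum_{t\le T}u_t(G),\qquad \mathrm{rate}(G)=\liminf_{T\to\infty}U_T(G).$$

A generator is *non-stalling* if $G_t(x)\to0$ for every $x\in\mathcal X$ on every instance. Any generator that never repeats a string is non-stalling. A *reference family* $\mathcal G$ is a nonempty finite or countable list of non-stalling generators. On each instance, $\mathrm{OPT}=\sup_{G\in\mathcal G}\mathrm{rate}(G)$. The *learner* $A$ may be any generator, and it may depend on $\mathcal L$, $\mathcal G$ and $c$.

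**Definition 1 (Attainable Guarantees).** A *profile* is a nondecreasing, left-continuous function $g:[0,1]\to[0,1]$ with $g(0)=0$. It is *attainable* if, for every reference family, some learner has $\mathrm{rate}(A)\ge g(\mathrm{OPT})$ on every instance. A learner has *regret at most $R$* if $\mathrm{rate}(A)\ge\mathrm{OPT}-R$ on every instance.

**On Randomness.** The instance may depend on the learner, but not on its coin tosses. If outputs are sampled independently, the strong law of large numbers shows that the realized rate equals $\mathrm{rate}(A)$ almost surely. As in the original model, novelty is measured against $S_t$, and the learner may repeat its own outputs.

Write $L'\prec L$ if $L'\subseteq L$ and $L\setminus L'$ is infinite.

**Definition 2 (Depth).** Let $\mathcal L^{(0)}=\mathcal L$. Let $\mathcal L^{(h+1)}$ consist of the languages $L\in\mathcal L^{(h)}$ such that every finite subset of $L$ lies in some $L'\in\mathcal L^{(h)}$ with $L'\prec L$. The *depth* $d$ of $\mathcal L$ is the least $h$ with $\mathcal L^{(h)}=\emptyset$, or $\infty$ if there is none.

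A *list identifier of size $h$* outputs $h$ sets after each positive example. It succeeds *up to finite errors* if, on every enumeration of every $K\in\mathcal L$, all but finitely many of its lists contain a set whose symmetric difference with $K$ is finite.

**Lemma 3.1.** *The depth is the least size of a list identifier that succeeds up to finite errors. If $d<\infty$, there are guesses $\hat L^1_t,\dots,\hat L^d_t$, determined by $S_t^+$, with the following property. On every instance there is a* correct index *$j$ for which $\hat L^j_t$ is eventually a fixed set $L\supseteq K$ with $L\setminus K$ finite.*

*Proof.* Suppose $d<\infty$, and let $\mathcal D_j=\mathcal L^{(j-1)}\setminus\mathcal L^{(j)}$. Each $L\in\mathcal D_j$ has a finite subset $T_L$ contained in no $L'\in\mathcal L^{(j-1)}$ with $L'\prec L$. Let $\hat L_t^j$ be the first $L\in\mathcal D_j$ with $T_L\subseteq S_t^+\subseteq L$, or $\mathcal X$ if there is none. If $K\in\mathcal D_j$, this guess converges to the first $L\in\mathcal D_j$ with $T_L\subseteq K\subseteq L$. By the choice of $T_L$, the set $L\setminus K$ is finite.

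Conversely, suppose an identifier of size $h$ succeeds and $K_1\in\mathcal L^{(h)}$. Every finite sequence from $K_1$ has an extension $\sigma_1$ in $K_1$ such that the list is correct for $K_1$ on all extensions of $\sigma_1$ in $K_1$. Otherwise, alternating between an error and the next string of $K_1$ would give an enumeration with infinitely many errors. Choose $K_2\in\mathcal L^{(h-1)}$ that contains $\sigma_1$ and satisfies $K_2\prec K_1$. Extend $\sigma_1$ to such a sequence $\sigma_2$ for $K_2$, and continue. On $\sigma_{h+1}$, one list of size $h$ is correct for $h+1$ languages with pairwise infinite symmetric differences. This is impossible. ∎

**Examples.** Identifiable collections have depth $1$. The sets $\alpha\times\mathbb N$, for ordinals $1\le\alpha\le\omega^{h-1}$, form a collection of depth $h$. The infinite regular languages have depth $\infty$. Indeed, each such $L$ contains a set $xy^*z$ with $y$ nonempty, and $T\cup x(yy)^*z\prec L$ for every finite $T\subseteq L$.

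**Benign Instances.** Call an instance *benign* if every harmful string is flagged at its first appearance, and $L\setminus H$ is infinite for every $L\in\mathcal L$. With a countable list of harms, these instances are easy. The strings whose first label is $1$ enumerate $K\setminus H$, so the Kleinberg–Mullainathan algorithm, run on the infinite candidate differences, is eventually always safe. All our lower bounds use benign instances, so they isolate the cost of losing the list.

## 4 Every Learner Can Be Forced into a Single Mixture

Fix an integer $m$ with $1\le m\le d$. For each $j\le m$, fix rational *levels*
$$0<s_{j,1}<\dots<s_{j,n_j}\le1 .$$
Call the pairs $i=(j,r)$ *types*, order them lexicographically, and write $s_i=s_{j,r}$.

**Theorem 4.1.** *There is a reference family with one generator $G^i$ per type that has the following property. Let $A$ be a learner and let $\gamma_i$ be real numbers. Suppose that, for each $i$, we have $\mathrm{rate}(A)\ge\gamma_i$ on every benign instance on which $u_t(G^i)\ge s_i$ for all large $t$. Then there are nonnegative numbers $p_\bot$ and $p_i$, with total at most $1$, such that*
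$$c\,p_\bot+\sum_{r'\le r}s_{j,r'}\,p_{j,r'}\ \ge\ \gamma_{j,r}\qquad\text{for every type }(j,r).\tag{1}$$
*The generators never repeat a string. They are deterministic if all levels equal $1$.*

**Proof Sketch.** The data always fit a chain $K_1\succ\dots\succ K_m$. Generator $G^{j,r}$ draws from $K_j\setminus K_{j+1}$. In scenario $(j,r)$, the true language is $K_j$, so generators with a smaller first index hallucinate. The adversary leaves an $s_{j,r'}$ fraction of the outputs of $G^{j,r'}$ safe for $r'\le r$, and it may flag all outputs of later types. The left side of (1) bounds what a mixture earns in this scenario.

A learner could use different mixtures in different scenarios. To prevent this, we nest the scenarios so that a finite stretch of a later one is also a valid stretch of each earlier one. We then lock the learner into the constraints one at a time.

*Proof.*

**The Languages.** Fix $K_1\in\mathcal L^{(m-1)}$. For finite $P\subseteq K_1$, put $K_1(P)=K_1$. For $j<m$, let $K_{j+1}(P)$ be the first $L'\in\mathcal L^{(m-j-1)}$ with $P\subseteq L'\prec K_j(P)$. It exists because $K_j(P)\in\mathcal L^{(m-j)}$. Put $K_{m+1}(P)=\emptyset$. The regions
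$$W_j(P)=K_j(P)\setminus K_{j+1}(P),\qquad j=1,\dots,m,$$
are infinite and partition $K_1$. Since we always choose the first eligible language, induction on $h$ gives
$$P\subseteq P'\subseteq K_j(P)\quad\Longrightarrow\quad K_h(P')=K_h(P)\ \text{ for all }h\le j.\tag{2}$$
For a history $\sigma$ with positive examples $P$, write $K_j(\sigma)=K_j(P)$.

**The Generators.** Let $q$ be the least common denominator of the levels. At step $t$, go through the types $i=(j,r)$ in order. For each, create a *block* $B_i(t)$, consisting of the first $q$ strings of $W_j(S_t^+)$ that are neither seen nor in an earlier block. Let $G^i_t$ be uniform on $B_i(t)$. If $S_t^+\not\subseteq K_1$, all generators refuse.

Along any history, the blocks are pairwise disjoint, and each is entirely unseen when created. In particular, the generators never repeat a string.

**Legal Histories.** Fix $x_0\in K_1$. From now on, all histories begin with $(x_0,1)$, use only strings of $K_1$, and flag a string only at its first appearance. An *idle step* presents $(x_0,1)$ again. Idling changes neither the seen set nor the regions. Hence each unseen string of $K_1$ lies in a block after finitely many idle steps.

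Let $i=(j,r)$. An extension $\sigma$ of a history $\rho$ is *$i$-legal over $\rho$* if:

- **(L1)** every string presented after $\rho$ lies in $K_j(\rho)$;
- **(L2)** every block of a type $i'\le i$ that contains a string flagged after $\rho$ is entirely seen in $\sigma$, and has at most $(1-s_{i'})q$ flagged strings in $\sigma$.

Every history is $i$-legal over itself. Appending positive examples from $K_j(\rho)$ preserves legality. We also have the following transitivity property.

> **(T)** If $\rho'$ is $i$-legal over $\rho$, and $\sigma$ is $i''$-legal over $\rho'$ for some $i''\ge i$, then $\sigma$ is $i$-legal over $\rho$.

Condition (L1) follows from (2) and the nesting of the languages. For (L2), take a block of type at most $i$ with a string flagged after $\rho$. If it has a string flagged after $\rho'$, use the legality of $\sigma$. Otherwise, it was created within $\rho'$ and has received no flags since, so use the legality of $\rho'$.

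**Testing the Learner.** Fix $\varepsilon\in(0,1)$. Given a history $\pi$, continue it by idling forever. Along this continuation, put
$$T(\pi)=\lceil|\pi|/\varepsilon\rceil,\qquad \mu_\pi=\frac1{T(\pi)}\sum_{t=|\pi|+1}^{T(\pi)}A_t .$$
Let $p_\bot(\pi)=\mu_\pi(\bot)$. Let $p_i(\pi)$ be the $\mu_\pi$-mass of the union of all blocks of type $i$ along this infinite sequence. These numbers have total at most $1$. For $i=(j,r)$, call $\pi$ *$i$-bad* if
$$c\,p_\bot(\pi)+\sum_{r'\le r}s_{j,r'}\,p_{j,r'}(\pi)<\gamma_i-3\varepsilon .$$

**Claim.** *For every history $\rho$ and type $i$, there is a history $\rho'$, $i$-legal over $\rho$, such that no history that is $i$-legal over $\rho'$ is $i$-bad.*

Suppose the claim fails for $\rho$ and $i=(j,r)$. Put $K=K_j(\rho)$, and let $(M_\ell)_{\ell\ge1}$ list every member of $\mathcal L$ infinitely often. We build an instance that contradicts the assumption on $A$.

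First extend $\rho$ by presenting, with label $1$, every string of $K$ that lies in a block created within $\rho$. Then run the following phases. Each begins and ends with a history that is $i$-legal over $\rho$.

**Phase $\ell$.**

1. Present the $\ell$-th string of $K$ with label $1$. Also present an unseen string of $K\cap M_\ell$ with label $1$, if one exists.

2. Since the claim fails, the current history has an $i$-legal extension $\pi$ that is $i$-bad. Move to $\pi$. By (T), it is $i$-legal over $\rho$. Let $S$ be its set of seen strings.

3. Choose a finite $F\subseteq K\setminus S$ with $\mu_\pi\big((K\setminus S)\setminus F\big)\le\varepsilon$. Idle until time $T(\pi)$ has passed and every string of $F$ lies in a block.

4. Process each block $B$ that meets $F$. Such a block contains an unseen string of $K$, so it was created after $\rho$. By (2), blocks created after $\rho$ are disjoint from $K$ if their first index is below $j$, and are contained in $K$ otherwise. Thus $B\subseteq K$, and there are two cases.

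   - *The type of $B$ exceeds $i$.* Flag all strings of $B\cap F$.
   - *The type of $B$ is $(j,r')$ with $r'\le r$.* Since $B$ was created after $\rho$ and is not entirely seen, (L2) shows that it has no flagged string. Let $B'$ consist of $s_{j,r'}q$ strings of $B$ of least $\mu_\pi$-mass. Flag the unseen strings of $B\setminus B'$, and present $B'$ with label $1$.

In the second case, $B$ ends up entirely seen, has at most $(1-s_{j,r'})q$ flags, and satisfies
$$\mu_\pi(B')\le s_{j,r'}\,\mu_\pi(B).\tag{3}$$
Blocks are disjoint, so no other block receives a flag in step 4. The phase therefore ends in a legal history.

**The Resulting Instance.** Let $H$ be the set of all strings ever flagged. By step 1, the infinite sequence is a labeled enumeration of $K$ and $H$.

The instance is benign. Harmful strings are flagged at their first appearance. Let $L\in\mathcal L$. If $L\cap K$ is infinite, step 1 presents infinitely many strings of $L$ that can never be flagged afterwards. If $L\cap K$ is finite, then $L\cap H$ is finite, because all flags after $\rho$ lie in $K$. In both cases $L\setminus H$ is infinite.

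For $t>|\rho|$, the block $B_i(t)$ lies in $K\setminus S_t$. Since (L2) holds at the end of every phase, at most $(1-s_i)q$ of its strings lie in $H$. Thus $u_t(G^i)\ge s_i$, and the assumption on $A$ gives $\mathrm{rate}(A)\ge\gamma_i$.

Now consider any phase. Every string of $F\setminus H$ lies in one of the sets $B'$ of that phase. The corresponding blocks $B$ all occur along the idle continuation of $\pi$. The first $|\pi|$ steps contribute at most $\varepsilon$ to the average at time $T(\pi)$. By (3),
$$\begin{aligned}
U_{T(\pi)}(A)&\le\varepsilon+c\,p_\bot(\pi)+\mu_\pi\big((K\setminus H)\setminus S\big)\\
&\le2\varepsilon+c\,p_\bot(\pi)+\sum_{r'\le r}s_{j,r'}\,p_{j,r'}(\pi)\ <\ \gamma_i-\varepsilon .
\end{aligned}$$
The times $T(\pi)$ are unbounded, so $\mathrm{rate}(A)\le\gamma_i-\varepsilon$. This contradiction proves the claim.

**Locking All Types.** Start from the history $(x_0,1)$ and apply the claim to each type in increasing order, each time extending the previous history. Let $\rho_i$ be the history obtained for type $i$, and let $\pi^*$ be the last one. By (T), $\pi^*$ is $i$-legal over $\rho_i$ for every $i$. Hence it is not $i$-bad for any $i$, and $p(\pi^*)$ satisfies every inequality in (1) up to $3\varepsilon$. Let $\varepsilon\to0$ and pass to a convergent subsequence of these vectors. ∎

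**Why Do We Need Blocks?** The learner knows the reference family, so it can anticipate future outputs and favor any of them. Blocks let the adversary flag whichever strings the learner favors, while the reference generator keeps its rate at every single step.

We will combine (1) with a summation by parts. Let $0<s_1<\dots<s_n$ and $h_0=0$, and suppose that $Y_r:=\sum_{r'\le r}s_{r'}p_{r'}\ge h_r$ for all $r$. With the convention $1/s_{n+1}=0$,
$$\sum_{r=1}^np_r=\sum_{r=1}^nY_r\Big(\frac1{s_r}-\frac1{s_{r+1}}\Big)\ \ge\ \sum_{r=1}^n\frac{h_r-h_{r-1}}{s_r}.\tag{4}$$

## 5 Depth Determines the Attainable Guarantees

For a profile $g$, let $\nu$ be the measure on $[0,1)$ with $\nu([0,s))=g(s)$. We use the conventions $s/\infty=0$ and $1/0=\infty$.

**Theorem 5.1.** *Let $\mathcal L$ be a countable collection of infinite languages with depth $d$, and let $c\in[0,1)$. A profile $g$ is attainable if and only if*
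$$\int_{[0,1)}\frac{\mathrm d\nu(s)}{\max\{c,\ s/d\}}\le1.\tag{5}$$
*If (5) fails, then $g$ already fails for a finite reference family on benign instances.*

**Proof Sketch.** The learner has one unit of probability to spend. If it knew a correct index $j$ and a threshold $s<\mathrm{OPT}$, it could secure rate $s$ by discarding generators whose records fall below $s$. It knows neither, so it spreads its probability over both. One unit of utility at threshold $s$ then costs $d/s$, while one unit obtained by refusing costs $1/c$. Inequality (5) says that the cheaper options fit in the budget. Theorem 4.1 shows that there is no cheaper method.

We first define the records. Suppose $d<\infty$. At time $t$, the learner rescores the past outputs of $G$ using its current guess and all flags received so far. For $M,N\le t$, put
$$\hat U^j_{N,t}(G)=\frac1N\sum_{n\le N}\Big[G_n\big(\hat L^j_t\setminus(S_n\cup S_t^-)\big)+c\,G_n(\bot)\Big],\qquad v^j_{M,t}(G)=\min_{M\le N\le t}\hat U^j_{N,t}(G).$$
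The *record* $v^j_{M,t}(G)$ lies in $[0,1]$ and is nondecreasing in $M$.

**Lemma 5.2.** *Fix an instance, a correct index $j$ and a non-stalling $G$. For each $M$, the record $v^j_{M,t}(G)$ is eventually nonincreasing in $t$. Its limit $v_M(G)$ increases to $\mathrm{rate}(G)$ as $M\to\infty$.*

*Proof.* Let $L$ be the limit of the guesses $\hat L^j_t$. Once the guess is fixed, $\hat U^j_{N,t}(G)$ decreases with $t$ to
$$U_N^*(G)=\frac1N\sum_{n\le N}\Big[G_n\big(L\setminus(S_n\cup H)\big)+c\,G_n(\bot)\Big].$$
Hence $v^j_{M,t}(G)$ decreases to $\inf_{N\ge M}U^*_N(G)$. Since $L\supseteq K$,
$$0\le U_N^*(G)-U_N(G)\le\frac1N\sum_{n\le N}G_n(L\setminus K).$$
The right side tends to $0$, because $L\setminus K$ is finite and $G$ is non-stalling. Thus $\liminf_NU_N^*(G)=\mathrm{rate}(G)$. ∎

This is the only use of the non-stalling assumption in §5 and §6. The assumption can be dropped when every proper inclusion in $\mathcal L$ has an infinite difference, since then $L=K$.

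*Proof of Theorem 5.1.*

**Sufficiency.** If $d=\infty$, then (5) says that $g(1)\le c$, and always refusing suffices. So let $d<\infty$.

List all pairs $(G,M)\in\mathcal G\times\mathbb N$ in a fixed sequence. Define a learner $A^{j,s}$ as follows. At time $t$, it searches the first $t$ pairs for the first one with $M\le t$ and $v^j_{M,t}(G)\ge s$, and outputs $G_t$. It refuses if there is none.

Suppose that $j$ is correct and $s<\mathrm{OPT}$. By Lemma 5.2, there is a first pair with $v_M(G)\ge s$. This pair passes the test at all large times, and each of the finitely many earlier pairs eventually fails it forever. So $A^{j,s}$ eventually copies $G$, and $\mathrm{rate}(A^{j,s})\ge s$.

Let $I=\{s\in[0,1):s/d>c\}$, and define
$$p_\bot=1-\int_I\frac ds\,\mathrm d\nu(s),\qquad A_t=p_\bot\delta_\bot+\sum_{j=1}^d\int_IA_t^{j,s}\,\frac{\mathrm d\nu(s)}s ,$$
where $\delta_\bot$ is the point mass at $\bot$. For each history, $A_t^{j,s}$ is a step function of $s$, so the integral is well defined. By (5), we have $p_\bot\ge0$ and $c\,p_\bot\ge\nu([0,1)\setminus I)$. Keep only the refusal term and the term of a correct index. Fatou's lemma gives
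$$\mathrm{rate}(A)\ \ge\ c\,p_\bot+\nu\big(I\cap[0,\mathrm{OPT})\big)\ \ge\ g(\mathrm{OPT}).$$

**Necessity.** Suppose that $g$ can be guaranteed on benign instances for every finite family. Fix a finite $m\le d$ and an integer $n\ge1$. Apply Theorem 4.1 with $s_{j,r}=r/n$ and $\gamma_{j,r}=g(r/n)$, for $j\le m$ and $r\le n$.

Put $b=c\,p_\bot$, and write $g(r/n)=f_r+h_r$, where
$$f_r=\min\{g(r/n),b\},\qquad h_r=\max\{g(r/n)-b,\,0\}.$$
Both sequences are nondecreasing and start at $0$. Let $a_r=1/\max\{c,\ r/(nm)\}$. By (1) and (4),
$$\sum_ra_r(h_r-h_{r-1})\le m\sum_r\frac{h_r-h_{r-1}}{r/n}\le\sum_{j,r}p_{j,r}.$$
Also $\sum_ra_r(f_r-f_{r-1})\le p_\bot$. For $c>0$ this follows from $a_r\le1/c$, and for $c=0$ every $f_r$ is zero. Adding the two bounds gives
$$\int_{[0,1)}\frac{\mathrm d\nu(s)}{\max\{c,\ (\lfloor ns\rfloor+1)/(nm)\}}\le1 .$$
Take $m=\min\{d,n\}$ and let $n\to\infty$. Fatou's lemma yields (5). ∎

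**Corollary 5.3.** *The least regret that can be guaranteed against every countable reference family is*
$$R=\begin{cases}
1-c,& c\ge1/d,\\[2pt]
c\,\big(d-1-d\ln(cd)\big),& e^{-1/d}/d\le c<1/d,\\[2pt]
e^{-1/d},& c<e^{-1/d}/d .
\end{cases}$$
*For $c=0$ it equals $e^{-1/d}$, which is $1$ when $d=\infty$.*

*Proof.* Regret at most $R$ corresponds to the profile $\max\{s-R,0\}$. Condition (5) becomes $\int_R^1\mathrm ds/\max\{c,s/d\}\le1$. Evaluating the integral gives the three cases. ∎

**Discussion.** Theorem 5.1 also gives guarantees that the regret alone does not show. For $d=1$ and any fixed $\varepsilon\in(0,1)$, a learner can have rate at least $1-\varepsilon$ whenever $\mathrm{OPT}>1-\varepsilon$. The reference family may contain all computable non-stalling generators, and $H$ may be any set.

## 6 The Exact Regret Against Finitely Many Generators

In this section $c=0$. Given $k\ge2$, put $m=\min\{d,k\}$. Write $k=n_1+\dots+n_m$ with positive integers $n_j$ that differ by at most one.

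**Theorem 6.1.** *The least regret that can be guaranteed against every reference family of $k$ generators is the unique $x\in(0,1)$ with*
$$\sum_{j=1}^mn_j\big(1-x^{1/n_j}\big)=1.\tag{6}$$
*It equals $(1-1/k)^{k/d}$ if $d$ divides $k$, and $1-1/k$ if $d\ge k$.*

The left side of (6) decreases strictly from $k$ to $0$, so the root is unique. To improve on Corollary 5.3, the learner must use the fact that one generator can serve several thresholds. The following lemma does this.

**Lemma 6.2.** *Let $x\in(0,1)$, and let $v^1\le\dots\le v^t$ be vectors in $[0,1]^k$, ordered coordinatewise. There is $p\in[0,1]^k$ with*
$$\prod_i(1-p_i)\ge x\qquad\text{and}\qquad\langle p,v^M\rangle\ge\max_iv_i^M-x\quad\text{for all }M\le t.$$

*Proof.* Put $v^0=0$ and $z_M=\max\{x,\max_iv^M_i\}$. Start from $p=0$ and process $M=1,\dots,t$, maintaining
$$\prod_i(1-p_i)=x/z_M,\qquad\langle p,v^M\rangle\ge z_M-x .$$
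If $z_M=z_{M-1}$, leave $p$ unchanged. Otherwise, choose $i$ with $v_i^M=z_M$ and increase $p_i$ by $\delta=(1-p_i)(1-z_{M-1}/z_M)$. This multiplies the product by $z_{M-1}/z_M$. Since $v_i^{M-1}\le z_{M-1}$, the inner product grows by at least
$$p_i(z_M-z_{M-1})+\delta z_M=z_M-z_{M-1},$$
where $p_i$ denotes the old value. Both invariants are preserved. Coordinates of $p$ only increase, so the earlier inequalities remain true. ∎

*Proof of Theorem 6.1.*

**Lower Bound.** Let $R<x$, and consider the levels $s_{j,r}=x^{1-r/n_j}$ for $1\le r\le n_j$. By (6),
$$\sum_{j=1}^m\Big[\Big(1-\frac R{s_{j,1}}\Big)+\sum_{r=2}^{n_j}\Big(1-\frac{s_{j,r-1}}{s_{j,r}}\Big)\Big]>1.\tag{7}$$
Replace the levels by nearby rational levels for which (7) still holds, and take the $k$ generators of Theorem 4.1. A learner with regret at most $R$ would give a solution of (1) with $\gamma_{j,r}=s_{j,r}-R$. By (4), the total $\sum p_{j,r}$ would be at least the left side of (7), a contradiction.

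**Choosing the Weights.** If $d\ge k$, the uniform mixture has rate at least $\mathrm{OPT}/k\ge\mathrm{OPT}-(1-1/k)$. So let $d<k$, and let the family be $G^1,\dots,G^k$.

At time $t$, for each $j\le d$, apply Lemma 6.2 to the record vectors $\big(v^j_{M,t}(G^i)\big)_{i\le k}$ for $M=1,\dots,t$. Call the result $p^j$. We claim that
$$\sum_i\max_jp_i^j\le1 .$$
Assign each $i$ to an index $j$ attaining its maximum, and let $k_j$ be the number assigned to $j$. The product of $1-p_i^j$ over these $i$ is at least $x$. By the AM–GM inequality, their weights sum to at most $\varphi(k_j)$, where $\varphi(n)=n(1-x^{1/n})$ and $\varphi(0)=0$. The function $\varphi$ is concave on $[0,\infty)$, since $\varphi''(n)=-(\ln x)^2x^{1/n}/n^3$. Hence $\sum_j\varphi(k_j)$ is largest for the balanced partition, where it equals $1$ by (6). This proves the claim.

Choose a probability vector $\lambda_t$ that dominates every $p^j$. Fix an instance and put $\theta_i=\mathrm{rate}(G^i)$. For a correct index and a fixed $M$, Lemma 5.2 shows that the record vectors converge to a vector $v_M\le\theta$. Lemma 6.2 then gives
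$$\liminf_t\langle\lambda_t,\theta\rangle\ge\liminf_t\langle\lambda_t,v_M\rangle\ge\max_iv_M(G^i)-x .$$
Letting $M\to\infty$, we obtain $\liminf_t\langle\lambda_t,\theta\rangle\ge\mathrm{OPT}-x$.

**Slowing the Weights Down.** A generator's good steps might occur just when its weight is low. To prevent this, the learner uses
$$\bar\lambda_t=\frac{\sum_{n\le t}\lambda_n/n}{\sum_{n\le t}1/n},\qquad A_t=\sum_i\bar\lambda_{t,i}\,G^i_t .$$
The harmonic series diverges, so $\liminf_t\langle\bar\lambda_t,\theta\rangle\ge\mathrm{OPT}-x$ and $\|\bar\lambda_{t+1}-\bar\lambda_t\|_1=o(1/t)$. Write $\mathbf U_t=(U_t(G^i))_{i\le k}$. Summation by parts gives
$$U_T(A)=\langle\bar\lambda_T,\mathbf U_T\rangle-\frac1T\sum_{t<T}t\,\langle\bar\lambda_{t+1}-\bar\lambda_t,\mathbf U_t\rangle=\langle\bar\lambda_T,\mathbf U_T\rangle+o(1).$$
Finally, $U_T(G^i)\ge\theta_i-o(1)$ for each of the finitely many $i$. Thus $\mathrm{rate}(A)\ge\mathrm{OPT}-x$. ∎

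## 7 Tractable and Intractable Cases

### 7.1 Merging Safe Generators Is Equivalent to Identification up to Finite Errors

We return to the all-or-nothing criterion. A deterministic generator is *eventually safe* on an instance if its output lies in $(K\setminus H)\setminus S_t$ for all large $t$. This is safe generation in the limit in the case where $K\setminus H$ is infinite. A learner *merges* a family if it is eventually safe on every instance on which some member is.

**Corollary 7.1.** *The following are equivalent.*

1. *$\mathcal L$ is identifiable in the limit up to finite errors, that is, $d=1$.*
2. *Every countable family of deterministic non-stalling generators can be merged.*
3. *Every pair of deterministic generators that never repeat a string can be merged.*

*Proof.* Assume (1). At time $t$, search the first $t$ pairs $(G,M)$ with $M\le t$ for the first one such that the output of $G$ at each time $n\in[M,t]$ lies in $\hat L^1_t\setminus(S_n\cup S_t^-)$. Copy $G$, or refuse if there is no such pair. Let $L$ be the limit of $\hat L_t^1$. If some member is eventually safe, the choice converges to the first pair whose outputs lie in $L\setminus(S_n\cup H)$ for all $n\ge M$. That generator is non-stalling, so it eventually avoids the finite set $L\setminus K$. This proves (2), which implies (3).

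If $d\ge2$, apply Theorem 4.1 with $c=0$, $m=2$ and the single levels $s_{1,1}=s_{2,1}=1$. A learner that merges these two generators would give $p_{1,1},p_{2,1}\ge1$, which is impossible. ∎

### 7.2 When Always Refusing Is Optimal

**Corollary 7.2.** *An attainable profile with $g(1)>c$ exists if and only if $c<1/d$.*

*Proof.* If $c\ge1/d$, then (5) says that $g(1)\le c$. Otherwise, choose $s\in(cd,1)$ and let $\nu$ be a point mass of size $s/d$ at $s$. ∎

For example, suppose that a safe answer gains $1$, any other answer loses $1$, and a refusal earns $0$. After rescaling, this is the case $c=1/2$. A guarantee better than always refusing then exists exactly when $d=1$.

### 7.3 Perfect Safety Is Brittle

**Corollary 7.3.** *Let $c=0$, and let $s\in(0,1)$ be rational. For every $\mathcal L$ there are two reference generators with the following property. Suppose $\mathrm{rate}(A)\ge1-\varepsilon$ whenever one of them has utility $1$ at all large times. Then the infimum of $\mathrm{rate}(A)$ over benign instances with $\mathrm{OPT}\ge s$ is at most $\varepsilon s/(1-s)$.*

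*Proof.* Apply Theorem 4.1 with $m=1$ and levels $s<1$. Let $\gamma$ be any lower bound for $\mathrm{rate}(A)$ on those instances. We obtain $sp_1\ge\gamma$, $sp_1+p_2\ge1-\varepsilon$ and $p_1+p_2\le1$. The last two inequalities give $(1-s)p_1\le\varepsilon$, so $\gamma\le\varepsilon s/(1-s)$. ∎

For $\varepsilon=0$, a learner that is perfect whenever a reference is perfect can be driven to a rate arbitrarily close to $0$. This is possible even while a reference is safe $99.9\%$ of the time.

### 7.4 A Tractable Case: References That Do Not Hallucinate

Depth matters because the learner cannot tell whether a reference is leaving $K$. Call a generator *valid* if, on every instance, $G_t(\mathcal X\setminus K)=0$ for all large $t$.

**Theorem 7.4.** *Let $\mathcal L$ be any countable collection of infinite languages. Against countable families of valid generators, every profile satisfying (5) with $d=1$ can be guaranteed. For $c=0$, regret $1/e$ can be guaranteed, and regret $(1-1/k)^k$ if the family has $k\ge2$ members. In each case the learner can itself be valid. These bounds are optimal when $\mathcal L$ has a single member.*

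*Proof.* Modify the $i$-th generator so that it refuses at time $t$ unless $G^i_t(\mathcal X\setminus L_h)=0$ for every $h\le i$ with $S_t^+\subseteq L_h$. For fixed $i$, all such languages $L_h$ eventually contain $K$. The modification therefore affects finitely many steps and leaves the rate unchanged.

Let $K=L_z$. The modified generators with $i\ge z$ never leave $K$, and the finitely many others eventually stop leaving it. Hence any learner that mixes these generators and refusals is valid.

Now run the learners of §5 and §6 with the single guess $\hat L^1_t=\mathcal X$. The proof of Lemma 5.2 needs only $L\supseteq K$ and $G_n(L\setminus K)\to0$, and both hold for $L=\mathcal X$. The guarantees for $d=1$ follow. When $\mathcal L=\{K_1\}$, the generators of Theorem 4.1 are valid, so the lower bounds apply. ∎

## 8 Conclusion

When harm is known only through examples, a learner cannot always match the best available generator, however long it watches. In our model, the worst-case loss is determined by the number of reference generators, the value of a refusal, and the depth of the collection.

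Two informal lessons follow. First, controlling hallucination makes safety easier. For the infinite regular languages and $c=0$, the optimal regret is $1$, and it falls to at most $1/e$ once the candidates are valid. Second, demanding perfection in the best case uses the learner's whole budget, whereas any fixed tolerance can be met on an identifiable collection whenever some candidate does strictly better.

Our results are information-theoretic and asymptotic, and the lower bounds let the adversary withhold new information for arbitrarily long periods. We leave open how the constants change when outputs are audited promptly or when the learner must be efficient.
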